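\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\title{A Short Proof of the Greedy Guarantee for Adaptive Influence Maximization with Myopic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\maketitle

\begin{abstract}
\emph{Adaptive influence maximization} asks for $k$ seeds in a network, chosen one after another, whose cascade reaches as many nodes as possible in expectation. Under \emph{independent cascade} with \emph{myopic feedback}, choosing a seed reveals only which of its outgoing edges transmit influence. The main theorem of D'Angelo, Poddar, and Vinci (ICALP 2021) states that the non-adaptive greedy algorithm, which ignores this feedback, obtains at least $\frac12\left(1-(1-\frac1k)^k\right)\geq\frac12\left(1-\frac1e\right)$ of the adaptive optimum.

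We give a one-page proof of this theorem from first principles. We sample every node independently, with the probability that an optimal policy selects it, and show by looking at two shortest paths that the sample achieves at least half of the optimal spread. The textbook greedy recurrence does the rest. The proof needs no modified diffusion process and no form of adaptive submodularity. It also avoids a lemma of the original argument that fails as stated, and it lowers the upper bound on the adaptivity gap from $\frac{2e}{e-1}\approx 3.164$ to $2$.
\end{abstract}

\section{Introduction}
Influence maximization is the task of choosing $k$ nodes of a network, the \emph{seeds}, from which a random diffusion reaches the largest expected number of nodes. In the Independent Cascade (IC) model, the edges transmit influence independently, each with its own probability. Kempe, Kleinberg, and Tardos~\cite{KKT} proved that the objective is then monotone and submodular, so the greedy algorithm is within a factor $1-\frac1e$ of the best fixed set of seeds.

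In the adaptive problem of Golovin and Krause~\cite{GK}, each seed may depend on feedback from the earlier ones. When the feedback is \emph{myopic}, that is, limited to the edges leaving the seeds, the objective is not adaptive submodular and their general guarantee does not apply. Peng and Chen~\cite{PC} obtained the first constant factor, $\frac14\left(1-\frac1e\right)$. They derived it from the \emph{adaptivity gap}, the worst ratio of the adaptive to the non-adaptive optimum, which they placed between $\frac e{e-1}$ and $4$. D'Angelo, Poddar, and Vinci~\cite{DPV} doubled the factor for the non-adaptive greedy algorithm and deduced that the gap is at most $\frac{2e}{e-1}$. A recent account~\cite{AH} still lists this as the latest bound on the gap, and we know of no other proof of their theorem.

\subsection*{Our Contribution}
We prove the main theorem of~\cite{DPV}, with the same factor for every $k$ (Theorem~\ref{main}). The argument in~\cite{DPV} introduces a diffusion model in which seeds get two attempts on each edge, a notion of adaptive submodularity for that model, and two intermediate policies. Six lemmas connect these objects. We replace them by one inequality in the ordinary IC model: \emph{an adaptive policy reaches each node with at most twice the probability that an independent sample with the same marginals does} (Lemma~\ref{key}). Its proof uses only independence, a union bound, and the fact that a shortest path out of a set does not return to that set. The inequality also bounds the adaptivity gap by $2$ (Corollary~\ref{gap}).

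Our proof is not a condensed form of the original one. The latter relies on the claim that a second attempt at most doubles the marginal gain of a node~\cite[Lemma~6]{DPV}, which fails on a path with three nodes (Appendix~\ref{example}). Thus the present proof also closes a gap. All numbered references to~\cite{DPV} are to its arXiv version.

A further result of~\cite{DPV} gives the factor $1-\frac1{\sqrt e}$ for the \emph{adaptive} greedy algorithm. We do not recover that constant: for this algorithm our argument gives $\frac12\left(1-\frac1e\right)$ again (Theorem~\ref{adaptive}).

\subsection*{Related Work}
\subparagraph*{Adaptive Influence Maximization.}
The closest works are~\cite{PC,DPV}. Both use independent copies of the live-edge graph, as we do. They superimpose the copies at the seeds, which changes the diffusion process. We substitute one copy for the other, which preserves its distribution. The idea of weighting the marginal gains by the selection probabilities of an optimal policy, in the greedy recurrence, is taken from~\cite{DPV}. The recurrence itself is due to Nemhauser, Wolsey, and Fisher~\cite{NWF}.

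Under full-adoption feedback, where whole cascades are observed, policies have been compared with independent samples by Chen and Peng~\cite{CP} and by de Azevedo and Hennebelle~\cite{AH}. In particular, \cite[Proposition~7]{AH} is a node-by-node comparison of the same form as Lemma~\ref{key}, for undirected graphs and with factor $2+4\sqrt k$.

\subparagraph*{Other Topics in Adaptive Optimization.}
Independent sampling from the marginals of a policy was used by Asadpour and Nazerzadeh~\cite{AN} for stochastic submodular maximization. Bradac, Singla, and Zuzic~\cite{BSZ} proved an adaptivity gap of $2$ for monotone submodular probing. In these settings the value depends only on the states of the selected items, whereas a cascade also passes through unselected nodes.

Our use of two copies follows the proof of the decision-tree inequality of O'Donnell, Saks, Schramm, and Servedio~\cite{OSSS}. That proof mixes two inputs along the queried coordinates, and then factors out the probability that a coordinate is queried. The rounding in Corollary~\ref{gap} is pipage rounding~\cite{AS,CCPV}. None of these results is needed as a black box.

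\subsection*{Organization of the Paper}
Section~\ref{overview} explains the idea and Section~\ref{prelim} fixes the notation. Section~\ref{nonad} proves the main theorem, Section~\ref{ad} treats the adaptive greedy algorithm, and Section~\ref{future} lists open questions. The appendices contain two routine verifications and the three-node example.

\section{Overview of the Approach}\label{overview}
Fix a target node $z$. If a policy reaches $z$, it does so along a path that contains a single seed $v$, and it has observed only the first edge of this path. This suggests a union bound over $v$, with $v$ weighted by its selection probability $x_v$. By itself such a bound is too weak, since many nodes may reach $z$ at the same time.

To remove the overcounting, we draw a set $X$ that contains each $v$ independently with probability $x_v$. Let $q$ be the probability that $X$ reaches $z$. At a cost of $q$, we may restrict the union bound to nodes $v$ that lie on every path from $X$ to $z$. We then read the weight $x_v$ as the probability that $v\in X$. At most one member of $X$ reaches $z$ and lies on all these paths, so the restricted sum is also at most $q$.

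\section{Adaptive Influence Maximization with Myopic Feedback: Preliminaries}\label{prelim}
\subparagraph*{Independent Cascade Model.}
An \emph{influence graph} $G$ is a directed graph $(V,E)$ on $n$ nodes, with a probability $p_{uv}$ for each edge $(u,v)$. The \emph{live-edge graph} $L$ retains each edge independently with its probability. Let $L_v$ be the set of edges of $L$ leaving $v$; these sets are mutually independent.

For a graph $H$ on $V$, we write $S\to_H z$ if $H$ has a path from a node of $S$ to $z$. A path contains its endpoints and may have length zero. Let $\sigma_H(S):=|\{z:S\to_H z\}|$, and let $\sigma(S):=\E_L[\sigma_L(S)]$ be the \emph{expected spread} of $S$. For all $S,U\subseteq V$,
\begin{equation}\label{cover}
\sigma_H(U)\leq\sigma_H(S)+\sum_{v\in U}\bigl(\sigma_H(S\cup\{v\})-\sigma_H(S)\bigr),
\end{equation}
because a node reached by $U$ but not by $S$ is counted in some term of the sum. By averaging, \eqref{cover} also holds for $\sigma$.

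\subparagraph*{Non-adaptive Influence Maximization.}
For a budget $1\leq k\leq n$, let $OPT_N(G,k):=\max_{|S|=k}\sigma(S)$. The \emph{non-adaptive greedy algorithm} sets $S_0:=\emptyset$, obtains $S_{t+1}$ from $S_t$ by adding a node $v\notin S_t$ that maximizes $\sigma(S_t\cup\{v\})$, and returns $S_k$.

\subparagraph*{Adaptive Influence Maximization.}
An \emph{adaptive policy} $\pi$ selects $k$ distinct seeds in turn. After selecting $v$ it observes $L_v$, and each choice is a function of the earlier choices and observations. If $T=T(L)$ is its final set of seeds, its expected spread is $\sigma(\pi):=\E[\sigma_L(T)]$. Let $OPT_A(G,k):=\max_\pi\sigma(\pi)$. Randomized policies are mixtures of these, so they do no better.

\subparagraph*{Adaptivity Gap.}
The \emph{adaptivity gap} is the supremum of the ratio $OPT_A(G,k)/OPT_N(G,k)$ over all $G$ and $k$.

\section{The Efficiency of the Non-adaptive Greedy Algorithm}\label{nonad}
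The following is Theorem~2 of~\cite{DPV}.

\begin{theorem}\label{main}
For every influence graph $G$ with $n$ nodes and every $1\leq k\leq n$, the output $S_k$ of the non-adaptive greedy algorithm satisfies
\[
\frac{\sigma(S_k)}{OPT_A(G,k)}\geq\frac12\left(1-\left(1-\frac1k\right)^k\right)\geq\frac12\left(1-\frac1e\right).
\]
\end{theorem}

Let $\pi$ be an optimal policy, let $T=T(L)$ be its set of seeds, and let $x_v:=\PP[v\in T]$, so that $\sum_v x_v=k$. The proof uses two more random objects, $X$ and $M$, with $L,X,M$ mutually independent.

\subparagraph*{Independent Sample.}
The set $X$ contains each node $v$ independently with probability $x_v$.

\subparagraph*{Second Live-edge Graph.}
The graph $M$ is distributed as $L$. For $U\subseteq V$, let $M^U$ be obtained from $M$ by replacing $M_u$ with $L_u$ for every $u\in U$. We abbreviate $M^{\{v\}}$ to $M^v$. For a fixed node $v$, the graph $M^v$ is distributed as $L$.

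\subsection{From the Adaptive Policy to the Independent Sample}
The first lemma expresses that $\pi$ never sees the edges leaving an unselected node. The short verification is in Appendix~\ref{missing}.

\begin{lemma}\label{unseen}
(a) Whether $v\in T$ is determined by $(L_u)_{u\neq v}$. (b) The pairs $(T,M^T)$ and $(T,L)$ have the same distribution.
\end{lemma}

\begin{lemma}\label{key}
For every node $z$, we have $\PP[T\to_L z]\leq 2\,\PP[X\to_L z]$. Hence, summing over $z$, we have $OPT_A(G,k)\leq2\,\E[\sigma(X)]$.
\end{lemma}
\begin{proof}
Call $v$ a \emph{gate} of a graph $H$ if $\{v\}\to_H z$ and every path from $X$ to $z$ in $H$ contains $v$. (There may be no such path.) Whether $v$ is a gate depends only on $H$ and $X\setminus\{v\}$, since paths starting at $v$ always contain $v$. We make two deterministic observations.

\smallskip
(i) \emph{If $T\to_{M^T}z$, then $X\to_M z$ or some $v\in T$ is a gate of $M^v$.} Take a shortest path from $T$ to $z$ in $M^T$. Its first node $v$ is its only node in $T$, so the path also lies in $M^v$. If $v$ is not a gate of $M^v$, then some path from $X$ to $z$ in $M^v$ avoids $v$, and that path lies in $M$.

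\smallskip
(ii) \emph{The set $X$ contains at most one gate of $L$, and none unless $X\to_L z$.} If $X$ contains a gate, then $X\to_L z$. A shortest path from $X$ to $z$ in $L$ contains all the gates, but only one node of $X$.

\smallskip
Therefore
\begin{align}
\PP[T\to_L z]
&\leq\PP[X\to_M z]+\sum_{v\in V}\PP[v\in T\text{ and $v$ is a gate of }M^v]\label{e1}\\
&=\PP[X\to_L z]+\sum_{v\in V}x_v\cdot\PP[\text{$v$ is a gate of }L]\label{e2}\\
&=\PP[X\to_L z]+\sum_{v\in V}\PP[v\in X\text{ and $v$ is a gate of }L]\label{e3}\\
&\leq2\,\PP[X\to_L z].\label{e4}
\end{align}
Here \eqref{e1} follows from Lemma~\ref{unseen}(b) and (i). For \eqref{e2}, the event $v\in T$ depends only on $(L_u)_{u\neq v}$ by Lemma~\ref{unseen}(a), so it is independent of $(M^v,X)$; moreover, $(M,X)$ and $(M^v,X)$ are both distributed as $(L,X)$. For \eqref{e3}, the event $v\in X$ has probability $x_v$ and is independent of $(L,X\setminus\{v\})$. Finally, \eqref{e4} follows from (ii).
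\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{recurrence}
Let $B:=\frac12OPT_A(G,k)$ and $g_t:=\sigma(S_t)$. For $0\leq t<k$,
\begin{equation}\label{step}
B\leq\E[\sigma(X)]\leq g_t+\sum_{v\in V}x_v\bigl(\sigma(S_t\cup\{v\})-g_t\bigr)\leq g_t+k\,(g_{t+1}-g_t),
\end{equation}
where we used, in order, Lemma~\ref{key}, inequality~\eqref{cover} with $U=X$, and the greedy rule together with $\sum_vx_v=k$. Rearranging gives $B-g_{t+1}\leq\left(1-\frac1k\right)(B-g_t)$. Since $g_0=0$, we conclude that $B-g_k\leq\left(1-\frac1k\right)^kB\leq B/e$.\qed

\medskip
Standard rounding gives $\E[\sigma(X)]\leq OPT_N(G,k)$ (see Appendix~\ref{missing}), so Lemma~\ref{key} has a second consequence.

\begin{corollary}\label{gap}
The adaptivity gap under IC and myopic feedback is at most $2$.
\end{corollary}

\section{The Efficiency of the Adaptive Greedy Algorithm}\label{ad}
The \emph{adaptive greedy algorithm} always selects a node of largest expected marginal spread, conditioned on its observations so far.

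\begin{theorem}\label{adaptive}
The expected spread of the adaptive greedy algorithm is at least $\frac12\left(1-(1-\frac1k)^k\right)OPT_A(G,k)$.
\end{theorem}
\begin{proof}
Let $A_t$ be the random set of its first $t$ seeds, and now let $g_t:=\E[\sigma_L(A_t)]$. Averaging the greedy rule over the observations gives $\E[\sigma_L(A_t\cup\{v\})]\leq g_{t+1}$ for every fixed $v$. Apply \eqref{cover} with $H=L$, $S=A_t$, and $U=X$. Since $X$ is independent of $(L,A_t)$, taking expectations yields $\E[\sigma(X)]\leq g_t+k\,(g_{t+1}-g_t)$. We finish as in Subsection~\ref{recurrence}.
\end{proof}

\section{Conclusions and Future Work}\label{future}
Under myopic feedback, sampling independently from the marginals of an optimal policy loses at most half of its spread. This one fact yields the main theorem of~\cite{DPV} and, with the lower bound of~\cite{PC}, places the adaptivity gap in $\left[\frac e{e-1},2\right]$. The exact gap remains open. It would also be of interest to establish the factor $1-\frac1{\sqrt e}$ for the adaptive greedy algorithm by an argument unaffected by the example in Appendix~\ref{example}.

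\appendix
\section{Missing Proofs from Section~\ref{nonad}}\label{missing}
\subsection*{Proof of Lemma~\ref{unseen}}
Changing the edges that leave unselected nodes changes no observation of $\pi$, and hence none of its choices. So if two graphs differ only in the edges leaving $v$, and $\pi$ omits $v$ on one of them, then it omits $v$ on the other. This proves (a).

For the same reason, for each fixed $U$ the event $T=U$ is determined by $(L_u)_{u\in U}$. Given these sets, $L$ and $M^U$ have the same conditional distribution. Thus $\PP[T=U,\,M^U=H]=\PP[T=U,\,L=H]$ for every graph $H$, which is (b).\qed

\subsection*{Proof of Corollary~\ref{gap}}
For $y\in[0,1]^V$, let $X_y$ contain each $v$ independently with probability $y_v$, and let $F(y):=\E[\sigma(X_y)]$. Start from $y=x$. Since $\sum_vy_v=k$ is an integer, a non-integral $y$ has two fractional coordinates, say $y_u$ and $y_v$. Replace them by $y_u+\varepsilon$ and $y_v-\varepsilon$. Then $F$ is a polynomial of degree at most two in $\varepsilon$. With $Y:=X_y\setminus\{u,v\}$, the coefficient of $\varepsilon^2$ is
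\[
\E\bigl[\sigma(Y\cup\{u\})+\sigma(Y\cup\{v\})-\sigma(Y\cup\{u,v\})-\sigma(Y)\bigr],
\]
which is non-negative by \eqref{cover}. By convexity, one of the two extreme feasible values of $\varepsilon$ does not decrease $F$. It preserves the sum of the coordinates and makes at least one more of them integral. Repeating this step, we reach the indicator vector of a set $S$ with $|S|=k$ and $\sigma(S)\geq F(x)=\E[\sigma(X)]$. Lemma~\ref{key} now gives $OPT_A(G,k)\leq2\,OPT_N(G,k)$.\qed

\section{An Example for the 2-level Diffusion Model}\label{example}
This appendix is not used in our proofs. Let $\Delta_S(v):=\sigma(S\cup\{v\})-\sigma(S)$. Let $\Delta^2_S(v)$ be the expected spread of $S\cup\{v\}$ when each edge leaving $v$ has two independent chances to be live, minus $\sigma(S)$. Lemma~6 of~\cite{DPV} asserts that $\Delta^2_S(v)\leq2\Delta_S(v)$ for all $S$ and $v$.

Take the path $s\to v\to z$ with $p_{sv}=1$ and $p_{vz}=\frac12$, and let $S=\{s\}$. Since $s$ always reaches $v$, we have $\Delta_S(v)=0$. However, the second chance raises the probability of reaching $z$ from $\frac12$ to $\frac34$, so $\Delta^2_S(v)=\frac14$. The feedback of $s$ is deterministic, so the example also contradicts the conditional version of the inequality, \cite[Lemma~11]{DPV}, which is used there for the adaptive greedy algorithm.

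\end{document}
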